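# Multivariate wavelet density estimation for stationary time series: A short proof of Masry's strong uniform rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Masry (1997) found almost sure rates, uniform over compact sets, for the linear wavelet estimator of a $d$-variate density $f\in B_{spq}$, $s>d/p$, of a stationary strongly mixing process. His theorem assumes bounds on the marginal and joint densities and summability conditions on the mixing coefficients. We give a short proof of the full theorem under a single, weaker summability condition. The proof uses no coupling and quotes no concentration inequality.

*Keywords:* Density estimation; Wavelets; Besov spaces; Almost sure rates; Strong mixing

*AMS classification:* primary 62G07

## 1. Introduction

A linear wavelet density estimator is the empirical version of the projection of a density onto one level of a multiresolution analysis. Its mean error for independent data was first studied by Doukhan and León (1990) and Kerkyacharian and Picard (1992). For independent univariate data, Giné and Nickl (2009) determined its almost sure behavior in the supremum norm.

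For strongly mixing time series, Masry (1997, Theorem 2) obtained the almost sure rate $(\log n/n)^{s'/(d+2s')}$ on compact sets, where $f\in B_{spq}$ and $s'=s-d/p>0$. His hypotheses are recalled in Section 3. His proof rewrites the estimator as a kernel estimator and discretizes the compact set using the smoothness of the kernel. It then replaces blocks of observations by independent copies, by means of the coupling theorem of Bradley (1983).

The last step can be delegated to the exponential inequalities of Liebscher (1996, Theorem 2.1) or Rio (2017, Theorem 6.1). These, however, rest in turn on a coupling theorem and an inequality for independent sums. Dedecker and Merlevède (2016) avoid coupling in a related deviation bound by using a martingale approximation and a Rosenthal-type inequality.

This paper proves Masry's theorem without approximating the blocks, either by independent variables or by martingale differences. We divide the exponential of each block sum by its conditional mean given the past. The product of these ratios has mean one, whatever the dependence. Mixing makes each conditional mean close in $L_1$ to the unconditional mean. Two applications of Markov's inequality then give the required tail bound. Apart from elementary probability, we use only the standard wavelet facts stated in Section 2.

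Several ingredients are borrowed:

- Alternating blocks go back to Bernstein (1927).
- The mean-one product is the usual exponential martingale; compare Freedman (1975).
- The covariance bound (4.1) is that of Ibragimov (1962), with the familiar proof by Hoeffding's identity.
- We use finitely many coefficients in place of a discretization. Giné and Nickl (2009, Sections 1 and 3) point out this reduction for independent data.

The tail bound (4.2) is of the same type as Rio's, and his would lead to the same mixing condition. The contribution here is its direct derivation, which we have not seen elsewhere, and the short complete proof that results.

Section 2 fixes the wavelet notation. Section 3 states the results and compares the hypotheses with Masry's. Section 4 contains the proofs.

## 2. Wavelets and Besov spaces

Take a multiresolution analysis of $L_2(\mathbb R^d)$ with real scale function $\phi$ and wavelets $\psi_i$, $1\le i\le 2^d-1$. Put
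$$\phi_{j,k}(x)=2^{jd/2}\phi(2^jx-k),\qquad \psi_{i,j,k}(x)=2^{jd/2}\psi_i(2^jx-k),\qquad k\in\mathbb Z^d .$$
For each integer $m$, a function $f\in L_2(\mathbb R^d)$ has the orthonormal expansion
$$f=\sum_k a_{mk}\phi_{m,k}+\sum_{j\ge m}\sum_{i,k}b_{ijk}\psi_{i,j,k},\qquad a_{mk}=\int f\phi_{m,k},\quad b_{ijk}=\int f\psi_{i,j,k}.\tag{2.1}$$
As in Masry (1997), $\phi$ and the $\psi_i$ are bounded and compactly supported (see Remark 3 for unbounded supports). Hence
$$B:=\sup_x\sum_k\Big(|\phi(x-k)|+\sum_i|\psi_i(x-k)|\Big)<\infty .\tag{2.2}$$
Note that $\|\phi\|_\infty\le B$, $\|\phi\|_1\le B$ and $\|\phi\|_2=1$.

**Definition.** The analysis is *$\rho$-regular* if $\phi$ and the $\psi_i$ are of class $C^\rho$ and their derivatives of orders $0,\dots,\rho$ decay faster than every power of $\|x\|^{-1}$.

We recall the wavelet description of Besov spaces (Meyer, 1992, Chapter 6). Let the analysis be $\rho$-regular, $0<s<\rho$ and $1\le p,q\le\infty$. Then $f\in L_p$ lies in $B_{spq}$ exactly when $(a_{0k})_k\in\ell_p$ and the sequence
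$$2^{j(s+d/2-d/p)}\,\|(b_{ijk})_{i,k}\|_{\ell_p},\qquad j\ge0,$$
lies in $\ell_q$. We need only one consequence: for $f\in B_{spq}$ and $s'=s-d/p$ there is a finite $J$ such that
$$|b_{ijk}|\le J\,2^{-j(s'+d/2)}\qquad\text{for all } i,\ k \text{ and } j\ge0 .\tag{2.3}$$

## 3. Multivariate density estimation

Let $\{X_i\}$ be a strictly stationary real process such that $\mathbf X_i=(X_{i+1},\dots,X_{i+d})$ has a density $f\in L_2(\mathbb R^d)$. The linear wavelet estimator at the integer level $m=m(n)$ is
$$\hat f_n(x)=\sum_k\hat a_{mk}\phi_{m,k}(x),\qquad \hat a_{mk}=\frac1n\sum_{i=1}^n\phi_{m,k}(\mathbf X_i).$$
Its mean is the first sum in (2.1). Set
$$Y_{i,k}=\phi(2^m\mathbf X_i-k)-E\phi(2^m\mathbf X_i-k),\qquad S_{n,k}=\sum_{i=1}^nY_{i,k},$$
so that
$$\hat f_n(x)-E\hat f_n(x)=\frac{2^{dm}}n\sum_kS_{n,k}\,\phi(2^mx-k).\tag{3.1}$$

For two $\sigma$-algebras let
$$\alpha(\mathcal A,\mathcal A')=\sup\{|P[A\cap A']-P[A]P[A']|: A\in\mathcal A,\ A'\in\mathcal A'\}.$$
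The strong mixing coefficients $\alpha(j)=\alpha(\sigma(X_i,i\le0),\sigma(X_i,i\ge j))$ are nonincreasing in $j$. For real $t>0$ we write $\alpha(t)=\alpha(\lceil t\rceil)$. Rounding down instead would only strengthen the hypotheses below.

**Condition 1.** There are finite constants $M_1,M_2$ such that

(i) $f\le M_1$;

(ii) for every $j\ge d$, the pair $(\mathbf X_0,\mathbf X_j)$ has a density $f(x,y;j)$ with $|f(x,y;j)-f(x)f(y)|\le M_2$.

**Lemma 1.** *Suppose that Condition 1 holds and $\sum_j\alpha(j)^{1/2}<\infty$. Then there is a constant $M$ such that, for all $m$, $k$ and all finite index sets $I$,*
$$E\Big(\sum_{i\in I}Y_{i,k}\Big)^2\le M\,|I|\,2^{-dm}.$$

**Theorem 1.** *Suppose that Condition 1 holds, that $m(n)\to\infty$, and that*
$$r(n):=\Big(\frac{n}{2^{dm(n)}\log n}\Big)^{1/2}\to\infty .$$
*Suppose also that*
$$\sum_{n\ge2}2^{2dm(n)}\,r(n)\,\alpha(r(n))<\infty .\tag{3.2}$$
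*Then, for each compact $D\subset\mathbb R^d$,*
$$\sup_{x\in D}|\hat f_n(x)-E\hat f_n(x)|=O\bigg(\Big(\frac{2^{dm(n)}\log n}{n}\Big)^{1/2}\bigg)\quad\text{almost surely.}$$

**Remark 1.** Masry assumes Condition 1 together with two mixing conditions, numbered (3.6) and (3.9) in his paper. The first is not needed here. The second is $\sum_n\theta(n)<\infty$, where
$$\theta(n)=\bigg(\frac{n^{3+2d}\,2^{d(7+2d)m(n)}}{(\log n)^{2d-1}}\bigg)^{1/4}\alpha(r(n)).$$
For large $n$, with $m=m(n)$ and $r=r(n)$,
$$\theta(n)=n\Big(\frac n{\log n}\Big)^{(2d-1)/4}2^{d(7+2d)m/4}\alpha(r)\ \ge\ n\,2^{3dm/2}\alpha(r)\ \ge\ \sqrt n\;2^{2dm}\,r\,\alpha(r).\tag{3.3}$$
So his condition implies (3.2), and our Theorems 1 and 2 contain his theorems with the same numbers.

**Condition 2.** The analysis is $\rho$-regular, and $f\in B_{spq}$ with $1\le p,q\le\infty$ and $d/p<s<\rho$.

**Lemma 2.** *Under Condition 2, $f$ has a continuous version. For this version, with $s'=s-d/p$,*
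$$\sup_{x\in\mathbb R^d}|E\hat f_n(x)-f(x)|\le \mathrm{const.}\;2^{-ms'},\qquad m\ge0 .$$

We use this version from now on. The main result follows; $\asymp$ means that the ratio of the two sides stays between positive constants.

**Theorem 2.** *Suppose that Conditions 1 and 2 hold, that*
$$2^{-m(n)}\asymp\Big(\frac{\log n}n\Big)^{1/(d+2s')},\qquad s'=s-d/p,$$
*and that (3.2) holds. Then, for each compact $D\subset\mathbb R^d$,*
$$\sup_{x\in D}|\hat f_n(x)-f(x)|=O\bigg(\Big(\frac{\log n}n\Big)^{s'/(d+2s')}\bigg)\quad\text{almost surely.}$$

**Corollary 1.** *If the hypotheses of Theorem 2 hold with $p=q=\infty$, the rate is $(\log n/n)^{s/(d+2s)}$.*

**Remark 2.** Let $\alpha(j)=O(j^{-c})$ and take $m(n)$ as in Theorem 2. Then $r(n)\asymp2^{m(n)s'}$, so the terms of (3.2) are $O\big((\log n/n)^{((c-1)s'-2d)/(d+2s')}\big)$. Thus (3.2) holds when $c>3(1+d/s')$. The corresponding requirement in Masry (1997, Remark 4) is $c>(3.5+d)(1+d/s')$. We do not claim that our threshold is optimal.

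**Remark 3.** If (3.2) is replaced by Masry's condition $\sum_n\theta(n)<\infty$, both theorems also hold when $\phi$ and the $\psi_i$ are bounded and rapidly decreasing but not compactly supported. This is proved at the end of Section 4.

## 4. Derivations

Mixing enters through one elementary bound. Let $\xi$ and $\eta$ take values in intervals $T$ and $T'$ of finite lengths $|T|$ and $|T'|$. Writing $\xi=\inf T+\int_T1\{\xi>x\}\,dx$, and likewise for $\eta$, we get
$$|\operatorname{cov}(\xi,\eta)|=\Big|\int_T\int_{T'}\operatorname{cov}(1\{\xi>x\},1\{\eta>y\})\,dy\,dx\Big|\le|T|\,|T'|\,\alpha(\sigma(\xi),\sigma(\eta)).\tag{4.1}$$

**Proof of Lemma 1.** Put $g(x)=\phi(2^mx-k)$ and $\gamma_j=|\operatorname{cov}(g(\mathbf X_0),g(\mathbf X_j))|$. For every $j$, the Cauchy–Schwarz inequality and Condition 1(i) give
$$\gamma_j\le M_1\|g\|_2^2=M_12^{-dm}.$$
For $j\ge d$, Condition 1(ii) and (4.1) give, respectively,
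$$\gamma_j\le M_2\|g\|_1^2\le M_2B^22^{-2dm}\qquad\text{and}\qquad\gamma_j\le4B^2\alpha(j-d+1).$$
The geometric mean of these two bounds is $2B^2M_2^{1/2}\,2^{-dm}\alpha(j-d+1)^{1/2}$. Hence $\sum_{j\ge0}\gamma_j\le\mathrm{const.}\,2^{-dm}$. By stationarity, the second moment in the lemma is at most $2|I|\sum_{j\ge0}\gamma_j$. $\square$

**Proof of Theorem 1.**

*Step 1: a tail bound.* Let $U_1,\dots,U_L$ be centered variables with $|U_j|\le1$. Let $\mathcal G_j=\sigma(U_1,\dots,U_j)$, with $\mathcal G_0$ trivial, and suppose that $\alpha(\mathcal G_{j-1},\sigma(U_j))\le a$ for all $j$. We claim that
$$P\Big[\sum_jU_j>\sum_jEU_j^2+2t\Big]\le e^{-t}+\frac{3La}t,\qquad t>0.\tag{4.2}$$

Define
$$c_j=E[e^{U_j}\mid\mathcal G_{j-1}],\qquad Z=\prod_j\frac{e^{U_j}}{c_j},\qquad R=\sum_j(c_j-Ec_j)^+ .$$
Successive conditioning gives $EZ=1$. The event $A_j=\{c_j>Ec_j\}$ lies in $\mathcal G_{j-1}$, and $0\le e^{U_j}\le3$. So (4.1) gives
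$$E(c_j-Ec_j)^+=\operatorname{cov}(1_{A_j},e^{U_j})\le3a,$$
and therefore $ER\le3La$.

Since $e^u\le1+u+u^2$ on $[-1,1]$, we have $Ec_j\le1+EU_j^2$. Using $\log c_j\le c_j-1$, we obtain
$$\sum_jU_j=\log Z+\sum_j\log c_j\le\log Z+\sum_jEU_j^2+R .$$
By Markov's inequality, $P[\log Z>t]\le e^{-t}$ and $P[R>t]\le3La/t$. This proves (4.2).

*Step 2: one coefficient.* We first check that Lemma 1 applies. For large $j$ and $j^2/2<n\le j^2$ we have $r(n)\le j$ and $2^{2dm(n)}r(n)\ge(n/\log n)^{1/2}\ge j^{1/2}$. These $n$ contribute at least $j^{5/2}\alpha(j)/2$ to the series (3.2). Hence $\alpha(j)=O(j^{-5/2})$, and $\sum_j\alpha(j)^{1/2}<\infty$.

Write $m=m(n)$, $r=r(n)$ and $\ell=\lceil r\rceil+d$. Take $n$ so large that $\ell\le2r\le n$, and recall that
$$n=2^{dm}r^2\log n.\tag{4.3}$$
Cut $\{1,\dots,n\}$ into consecutive blocks $I_1,I_2,\dots$ of length $\ell$, the last possibly shorter. Fix $k$ and put
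$$U_j=\frac1{2B\ell}\sum_{i\in I_j}Y_{i,k}.$$
These variables are centered and $|U_j|\le1$. By Lemma 1 and (4.3),
$$\sum_jEU_j^2\le\frac{Mn2^{-dm}}{4B^2r^2}=\kappa\log n,\qquad\kappa:=\frac M{4B^2}.$$

There are at most $\lceil n/(2\ell)\rceil\le n/r$ blocks of each parity. Two blocks of the same parity involve observations $X_i$ at lag at least $\ell+2-d\ge\lceil r\rceil$. We may therefore apply (4.2), with $a=\alpha(r)$ and $t=3\log n$, to each of the four sequences $(\pm U_j)_{j\text{ odd}}$ and $(\pm U_j)_{j\text{ even}}$.

Outside the four exceptional events,
$$|S_{n,k}|\le 2B\ell\cdot2(\kappa+6)\log n\le Cr\log n,\qquad C:=8B(\kappa+6).$$
Thus, for every $k$, using (4.3) again,
$$P\big[|S_{n,k}|>Cr\log n\big]\le4\Big(n^{-3}+\frac{n\,\alpha(r)}{r\log n}\Big)=4\big(n^{-3}+2^{dm}r\,\alpha(r)\big).\tag{4.4}$$

*Step 3: the supremum.* Let $K_n$ be the set of $k$ for which $\phi(2^mx-k)\ne0$ at some $x\in D$. Both $D$ and the support of $\phi$ are bounded, so $|K_n|=O(2^{dm})=O(n)$. By (4.4),
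$$P\Big[\max_{k\in K_n}|S_{n,k}|>Cr\log n\Big]=O\big(n^{-2}+2^{2dm}r\,\alpha(r)\big),$$
which is summable by (3.2). The Borel–Cantelli lemma, with (3.1), (2.2) and (4.3), shows that almost surely, for all large $n$,
$$\sup_{x\in D}|\hat f_n(x)-E\hat f_n(x)|\le\frac{2^{dm}}n\,BCr\log n=\frac{BC}{r}.\qquad\square$$

**Proof of Lemma 2.** By (2.2) and (2.3), for $j\ge0$,
$$\sup_x\Big|\sum_{i,k}b_{ijk}\psi_{i,j,k}(x)\Big|\le BJ\,2^{-js'}.$$
Since $s'>0$, the series over $j$ in (2.1) converges uniformly. The right side of (2.1) is therefore a continuous version of $f$. Its first sum is $E\hat f_n$, and the rest is bounded by $BJ\,2^{-ms'}/(1-2^{-s'})$. $\square$

**Proof of Theorem 2 and Corollary 1.** The choice of level gives $m(n)\to\infty$ and $r(n)\asymp2^{m(n)s'}\to\infty$. By Theorem 1 and Lemma 2, the error on $D$ is almost surely
$$O\big(1/r(n)+2^{-m(n)s'}\big)=O\big((\log n/n)^{s'/(d+2s')}\big).$$
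For $p=\infty$ we have $s'=s$. $\square$

**Proof of Remark 3.** The bound (2.2) still holds, so only Step 3 needs a change. Put $H=2^mn^{1/(2d)}$ and take $K_n=\{k:\|k\|\le2H\}$. Then $|K_n|=O(2^{dm}\sqrt n)$. By (4.4) and (3.3), the probability in Step 3 is $O(n^{-3/2}+\theta(n))$, which is summable.

For large $n$, all $x\in D$ and $k\notin K_n$ satisfy $\|2^mx-k\|>H$. We have $|S_{n,k}|\le2Bn$ and $|\phi(y)|\le\mathrm{const.}\,(1+\|y\|)^{-2d}$. These $k$ therefore contribute $O(2^{dm}H^{-d})=O(n^{-1/2})=O(1/r)$ to (3.1), uniformly on $D$. $\square$

## References

Bernstein, S.N., 1927. Sur l'extension du théorème limite du calcul des probabilités aux sommes de quantités dépendantes. Math. Ann. 97, 1–59.

Bradley, R.C., 1983. Approximation theorems for strongly mixing random variables. Michigan Math. J. 30, 69–81.

Dedecker, J., Merlevède, F., 2016. A deviation bound for α-dependent sequences with applications to intermittent maps. arXiv:1601.05567.

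Doukhan, P., León, J.R., 1990. Déviation quadratique d'estimateurs de densité par projections orthogonales. C. R. Acad. Sci. Paris Sér. I 310, 425–430.

Freedman, D.A., 1975. On tail probabilities for martingales. Ann. Probab. 3, 100–118.

Giné, E., Nickl, R., 2009. Uniform limit theorems for wavelet density estimators. Ann. Probab. 37, 1605–1646.

Ibragimov, I.A., 1962. Some limit theorems for stationary processes. Theory Probab. Appl. 7, 349–382.

Kerkyacharian, G., Picard, D., 1992. Density estimation in Besov spaces. Statist. Probab. Lett. 13, 15–24.

Liebscher, E., 1996. Strong convergence of sums of α-mixing random variables with applications to density estimation. Stochastic Process. Appl. 65, 69–80.

Masry, E., 1997. Multivariate probability density estimation by wavelet methods: Strong consistency and rates for stationary time series. Stochastic Process. Appl. 67, 177–193.

Meyer, Y., 1992. Wavelets and Operators. Cambridge University Press, Cambridge.

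Rio, E., 2017. Asymptotic Theory of Weakly Dependent Random Processes. Springer, Berlin.
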